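# Geometry Determines the Leading-Order Price of Universality on Every Compact Convex Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

On strongly convex domains, Online Lazy Gradient Descent has $O(\sqrt N)$ worst-case regret and $O(\log N)$ pseudo-regret against each i.i.d opponent. We study the trade-off between these two guarantees on an arbitrary compact convex domain in $\mathbb R^d$, with cost vectors in the unit ball. We give a geometric formula that decides, up to arbitrarily small changes in $c$ and $\beta$, whether worst-case regret $c\sqrt{N\log N}$ is compatible with pseudo-regret $O(N^\beta)$ against each i.i.d opponent. For each $s\in[0,1)$ we build a domain in $\mathbb R^3$ where the condition is $c^2+2\beta\ge 1-s$. On these domains logarithmic pseudo-regret is possible, but it forces worst-case regret at least $(\sqrt{1-s}-o(1))\sqrt{N\log N}$ for infinitely many $N$. In particular, universal algorithms can fail to exist once the quadratic growth supplied by strong convexity is weakened to growth of any order above two.

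## 1 Introduction

In online linear optimisation a player chooses actions $x_1,x_2,\ldots$ from a domain $X\subset\mathbb R^d$. After choosing $x_n$ the player sees a cost vector $a_n$ and is charged $a_n\cdot x_n$. Performance is measured by the *regret*
$$R_N=\sum_{n=1}^N a_n\cdot x_n-\min_{x\in X}\sum_{n=1}^N a_n\cdot x .$$
Against an adversary the best possible order is $\sqrt N$. Against i.i.d cost vectors one can often do far better. We call an algorithm *universal* if it has $O(\sqrt N)$ worst-case regret and $O(\log N)$ pseudo-regret against each i.i.d opponent.

For strongly convex domains, Huang et al [9] obtained the pair of bounds $O(\sqrt{N\log N})$ and $O(\log N)$ from the $(A,B)$-Prod meta-algorithm [15]. Anderson and Leith [1] removed the factor $\sqrt{\log N}$ by proving that Online Lazy Gradient Descent is universal on smooth strongly convex domains. They proved the same for polytopes [2].

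Since these two classes are so different, one might expect the factor to be removable wherever logarithmic pseudo-regret is possible at all. We show that it is not. We also determine the coefficient of $\sqrt{N\log N}$ that must be paid, for every domain and every exponent of pseudo-regret.

### Terminology and Notation

The norm $\|\cdot\|$ is Euclidean, $B(a,t)$ is a closed ball, and $\Pi_K$ is projection onto $K$. A *direction* is a unit vector. For a positive semidefinite matrix $\Sigma$ put $\|v\|_\Sigma=\sqrt{v^T\Sigma v}$ and $d_\Sigma(u,K)=\inf_{x\in K}\|u-x\|_\Sigma$. This distance is infinite if $K$ is empty.

The *gap* of an action is $\Delta_a(x)=a\cdot x-\min_{y\in X}a\cdot y$. Against an i.i.d opponent with mean $a$, the *pseudo-regret* is
$$\mathbb P[R_N]=\mathbb E\sum_{n=1}^N\Delta_a(x_n)\le\mathbb E[R_N].$$
The *worst-case regret* $W_N$ is the supremum of $R_N$ over cost sequences. Algorithms are not told $N$. We take them to be deterministic, since replacing a random action by its mean preserves expected costs on every fixed sequence.

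We use two known facts.

**(F1)** Let $K$ be nonempty, compact and convex, with diameter at most $D$. Lazy Gradient Descent on $K$ starts at any $x_1\in K$ and plays $x_{n+1}=\Pi_K\big(x_1-\frac{D}{2\sqrt n}\sum_{i\le n}a_i\big)$. If all $\|a_i\|\le1$, its regret relative to $K$ after $n$ turns is at most $3D\sqrt n$ ([2] Theorem 1).

**(F2)** Let $a_i$ be i.i.d in the unit ball with mean $a$, and put $Z_n=\sum_{i\le n}(a_i-a)$. Then $\mathbb E\|Z_n\|^2\le n$. The bounded differences inequality [13] gives $P(\|Z_n\|>(1+v)\sqrt n)\le e^{-v^2/2}$ for $v\ge0$.

### Summary of Contributions

**Assumption 1.** The domain $X\subset\mathbb R^d$ is compact and convex with diameter $D>0$. All cost vectors satisfy $\|a_n\|\le1$.

This is our only standing assumption. As in [1], the constants in a pseudo-regret bound may depend on the opponent.

**Definition 1.** An algorithm has *type* $(c,\beta)$ if $W_N\le c\sqrt{N\log N}$ for all large $N$, and $\mathbb P[R_N]=O(N^\beta)$ against each i.i.d opponent. The pair $(c,\beta)$ is *attainable* if algorithms of type $(c',\beta')$ exist for all $c'>c$ and $\beta'>\beta$.

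The formula for the attainable pairs measures how far a nearly optimal action can be from the actions that are good for many nearby directions at once.

**Definition 2.** For a set $A$ of directions put
$$X(A,\varepsilon)=\{x\in X:\Delta_b(x)\le\varepsilon\text{ for all }b\in A\}.$$
For a nonempty closed set $E$ of directions, $0<\beta<1/2$ and $0<t<1$, put
$$J_\beta(E,t)=\sup_{a,u,\Sigma}\int_1^{2-2\beta}d_\Sigma\Big(u,\;X\big(E\cap B(a,t),\,t^\gamma\big)\Big)^2\,d\gamma .$$
The supremum is over $a\in E$, actions $u$ with $\Delta_a(u)\le t$, and positive semidefinite $\Sigma$ of trace at most one. Finally put
$$\Psi_X(\beta)=\inf_{(E_j)}\ \sup_j\ \limsup_{t\to0}J_\beta(E_j,t),$$
where $(E_j)$ ranges over countable covers of the unit sphere by nonempty closed subsets.

Note that the integrand is nondecreasing in $\gamma$.

**Theorem 1.** Under Assumption 1, let $c\ge0$ and $0\le\beta<1/2$. Then $(c,\beta)$ is attainable if and only if $\Psi_X(\beta')\le c^2$ for every $\beta'\in(\beta,1/2)$.

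**Corollary 1.** Let $0\le\beta<1/2$. Suppose that for each $\beta'>\beta$ some algorithm has pseudo-regret $O(N^{\beta'})$ against each i.i.d opponent. Then $(D\sqrt{1-2\beta},\beta)$ is attainable. If in addition only countably many directions have more than one minimiser, then $(0,\beta)$ is attainable. This additional condition holds for all planar and all strictly convex domains.

Say $X$ has *growth of order $q$* if for each $a\ne0$ there is $\kappa_a>0$ with
$$\Delta_a(x)\ge\kappa_a\operatorname{dist}\big(x,\operatorname{argmin}_{y\in X}a\cdot y\big)^q\qquad\text{for all }x\in X.$$
Strongly convex domains have growth of order two, and this property alone makes Lazy Gradient Descent universal (see Section 5). Our second theorem shows that no larger order will do, whichever algorithm is used.

**Theorem 2.** For each $s\in[0,1)$ there is a convex body $X_s\subset\mathbb R^3$ of diameter one with the following properties, for cost vectors in the unit ball.

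(a) If $s>0$ then $X_s$ has growth of order $1+1/s$.

(b) Every algorithm of type $(c,\beta)$ with $c,\beta\ge0$ satisfies $c^2+2\beta\ge1-s$.

(c) For $0\le c\le\sqrt{1-s}$, Algorithm 2 has $W_N\le c\sqrt{N\log N}+4\sqrt N$. Against each i.i.d opponent its pseudo-regret is $O(N^{(1-s-c^2)/2})$ if $c<\sqrt{1-s}$, and $O(\log N)$ if $c=\sqrt{1-s}$.

Thus on $X_s$ each half of universality is possible, but no algorithm achieves both. Among algorithms with logarithmic pseudo-regret,
$$\min\ \limsup_{N\to\infty}\frac{W_N}{\sqrt{N\log N}}=\sqrt{1-s}.$$
The domain $X_0$ shows that the coefficient $D\sqrt{1-2\beta}$ in Corollary 1 is optimal for every $\beta$. The corollary in turn shows that three is the least dimension in which the optimal coefficient can be positive and finite.

## 2 Related Work

One line of work proves that particular algorithms adapt to easy data. Examples are FlipFlop [6] and Hedge [14] on the simplex, and Lazy Gradient Descent [1, 2]. Fast rates on uniformly convex sets appear in [10, 17]. In particular Tsuchiya and Ito [17] obtain logarithmic pseudo-regret from quadratic growth at the minimiser, and the exponent $\frac{q-2}{2(q-1)}$ on $q$-uniformly convex sets. For $q=1+1/s$ that exponent is the endpoint $c=0$ of our frontier. The logarithmic lower bounds in [9, 17] concern a single guarantee and do not give a conflict between two.

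A second line studies such conflicts. Banerjee, Bhatt and Yu [3] compete with the smaller of the minimax regret and the regret of Follow-the-Leader. They show that a constant factor is sufficient, and necessary in binary prediction. The closest result to ours is by Even-Dar et al [7]: constant regret to the average expert on every sequence requires regret of order $\sqrt{N\log N}$ to the best expert. Exact frontiers for related problems appear in [11, 19]. There the second guarantee must hold on all sequences. We ask only for an asymptotic rate against each fixed distribution, and on the simplex this weaker requirement costs nothing in order [2, 14].

Several of our tools are borrowed. The change of measure follows the lower bounds for adaptive estimation of Lepski [12] and Brown and Low [4]. Optimising over countable covers is familiar from packing dimension [16]. Selecting the first closed set that fits the data follows Dembo and Peres [5]. Switching when observed regret crosses a threshold is used in [3]. Algorithm 2 is a form of regularised dual averaging [18].

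## 3 Lower Bound for Every Domain

Here we prove the necessity half of Theorem 1.

**Proposition 1.** Let $0\le\beta<\beta'<1/2$. Suppose an algorithm has pseudo-regret $O(N^\beta)$ against each i.i.d opponent. Then $\Psi_X(\beta')\le(1-2\beta')D^2$. If the algorithm has type $(c,\beta)$, then also $\Psi_X(\beta')\le c^2$.

The idea is as follows. After $N\approx t^{-2}$ turns the player cannot distinguish between the directions in a set $A$ of diameter about $t$. Small pseudo-regret therefore confines the player to roughly $X(A,t^{2-2\beta})$. An adversary now adds a small drift in favour of some action $u$. Each time the likelihood ratio grows by $t^{-h}$, the permitted gap grows by the same factor, and the player may move closer to $u$. Meanwhile regret accumulates in proportion to the remaining distance. Optimising the lengths of these phases produces the integral in Definition 2.

Let $\Sigma$ be positive definite with trace at most one, orthonormal eigenvectors $v_l$ and eigenvalues $\sigma_l^2$. For a small vector $m$, let $\mathcal D_m$ be the law of $\sum_l\sigma_l\xi_lv_l$, where the $\xi_l$ are independent signs with means $m\cdot v_l/\sigma_l$. This law has mean $m$. Its support is a finite subset of the unit ball and does not depend on $m$.

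**Lemma 1.** Let $0<\delta<1$ and $\|m\|,\|m'\|\le\delta\min_l\sigma_l$. There is a constant $C=C(\Sigma,\delta)$ such that all $z_1,\ldots,z_n$ in the support satisfy
$$\sum_{i=1}^n\log\frac{\mathcal D_m(z_i)}{\mathcal D_{m'}(z_i)}\le\frac{n\|m-m'\|_{\Sigma^{-1}}^2}{2(1-\delta^2)}+C\|m-m'\|\,\Big\|\sum_{i=1}^n(z_i-m)\Big\|.$$

*Proof.* On the support, $\log\mathcal D_m(z)$ is affine in $z$ with gradient
$$g(m)=\sum_l\operatorname{artanh}(m\cdot v_l/\sigma_l)\,v_l/\sigma_l .$$
This is Lipschitz in $m$ on the stated range. Each summand on the left therefore equals $\mathrm{KL}(\mathcal D_m\|\mathcal D_{m'})+(g(m)-g(m'))\cdot(z_i-m)$.

The divergence between signs with means $\alpha,\alpha'\in[-\delta,\delta]$ is the Bregman divergence of a function with second derivative $1/(1-\alpha^2)$. Hence it is at most $(\alpha-\alpha')^2/(2(1-\delta^2))$. Sum over the coordinates. $\square$

*Proof of Proposition 1.*

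**The cover.** Fix $\delta\in(0,1)$. Choose a finite set $\mathcal N$ of positive definite matrices of trace at most one, such that each $\Sigma$ in Definition 2 satisfies $(1-\delta)\Sigma\preceq\Sigma'$ for some $\Sigma'\in\mathcal N$. This is possible by compactness, since $(1-\delta)\Sigma+\delta I/d$ works for a neighbourhood of $\Sigma$.

Choose $r>0$ so that $2r\le\delta\min_l\sigma_l$ for every member of $\mathcal N$. Let $E_j$ be the set of directions $a$ such that $\mathbb P[R_N]\le jN^\beta$ against $\mathcal D_{ra}$, for all $N$ and all $\Sigma\in\mathcal N$. For fixed $N$ the pseudo-regret is a finite sum of continuous functions of $a$. So the $E_j$ are closed, and by hypothesis they cover the sphere. Discard any that are empty.

Choose an integer $M$ with $h=(1-2\beta')/M<\beta'-\beta$. Fix $j$. Take small $t$, a direction $a\in E_j$, an action $u$ with $\Delta_a(u)\le t$, and $\Sigma\in\mathcal N$. All estimates below are as $t\to0$ and are uniform in $a,u,\Sigma$. Put $L=\log(1/t)$ and $A=E_j\cap B(a,t)$. For $1\le i\le M$ put
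$$\gamma_i=2-2\beta'-(i-1)h,\qquad K_i=X(A,t^{\gamma_i}).$$
If $K_i$ is nonempty, let $p_i$ be its nearest point to $u$ in $\|\cdot\|_\Sigma$, and let $d_i=\|u-p_i\|_\Sigma$. If it is empty put $d_i=0$. We will see that the second case does not occur.

**The adversary.** Define
$$w_i=\frac{d_i^2+\delta}{\sum_k(d_k^2+\delta)},\qquad n_i=\lceil w_it^{-2}\rceil,\qquad \tau_i=\sqrt{\frac{2(1-\delta^2)hL}{n_i}},\qquad \mu_i=\tau_i\frac{\Sigma(u-p_i)}{d_i},$$
with $\mu_i=0$ when $d_i=0$. Since $d_i\le D$, we have $n_i=\Theta(t^{-2})$ and
$$\|\mu_i\|\le\|\mu_i\|_{\Sigma^{-1}}\le\tau_i=O(t\sqrt L).$$
The optimality condition for $p_i$ gives
$$\mu_i\cdot(u-x)\ge\tau_id_i\qquad\text{for all }x\in K_i.\tag{1}$$

The adversary plays $M$ phases. Phase $i$ consists of $n_i$ independent draws from $\mathcal D_{m_i}$, where $m_i=ra-\mu_i$. For small $t$ we have $\|m_i\|\le2r$. Call the resulting law $Q$, and let $N=\sum_in_i=t^{-2}+O(1)$. Let $\bar x_i$ be the average action during phase $i$.

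**The player is confined.** Let $G_i$ be the event that, in each phase $k\le i$, the sum of the vectors $a_n-m_k$ has norm at most $L^{1/4}\sqrt{n_k}$. Chebyshev's inequality gives $Q(G_i)\ge1-M/\sqrt L$.

Take any $b\in A$. Then $\|m_k-rb\|_{\Sigma^{-1}}\le\tau_k+O(t)$. By Lemma 1, on $G_i$ each of the first $i$ phases contributes at most $hL+O(L^{3/4})$ to the log-likelihood ratio of $Q$ against the i.i.d opponent $\mathcal D_{rb}$. So for small $t$ the likelihood ratio of these phases is at most $t^{-(i+1)h}$ on $G_i$.

Put $y_i=\mathbb E_Q[\bar x_i\mid G_i]\in X$. The function $\Delta_b$ is affine and nonnegative on $X$. Both $\bar x_i$ and $G_i$ are determined by the first $i$ phases. Therefore
$$\Delta_b(y_i)\le2t^{-(i+1)h}\,\mathbb E_{\mathcal D_{rb}}\Delta_b(\bar x_i)\le2t^{-(i+1)h}\frac{jN^\beta}{rn_i}=O\big(t^{2-2\beta-(i+1)h}\big).$$
The last exponent exceeds $\gamma_i$ by $2(\beta'-\beta-h)>0$. The estimate is uniform in $b$, and $y_i$ does not depend on $b$. Hence $y_i\in K_i$ for small $t$.

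In particular every $K_i$ is nonempty. Since $K_1$ is the smallest set in the integral, $J_{\beta'}(E_j,t)\le(1-2\beta')D^2$. This proves the first claim.

**The regret.** We have $\|\mathbb E_Q\bar x_i-y_i\|\le DM/\sqrt L$, and $a\cdot(x-u)\ge-t$ for all $x\in X$. By (1),
$$W_N\ge\mathbb E_Q\sum_{n=1}^Na_n\cdot(x_n-u)=\sum_in_i(ra-\mu_i)\cdot(\mathbb E_Q\bar x_i-u)\ge\sum_in_i\tau_id_i-O(1/t).$$
Put $H=h\sum_id_i^2$. Since $hM\le1$,
$$\sum_in_i\tau_id_i\ge\frac{\sqrt{2(1-\delta^2)L}}{t}\sum_id_i\sqrt{hw_i}\ge\frac{\sqrt{2(1-\delta^2)L}}{t}\cdot\frac{H}{\sqrt{H+\delta}}.$$
For an algorithm of type $(c,\beta)$ we also have $W_N\le(c+o(1))\sqrt{2L}/t$. As $H^2/(H+\delta)\ge H-\delta$, it follows that
$$H\le\delta+\frac{c^2}{1-\delta^2}+o(1).$$
By monotonicity of the integrand, $H$ is an upper bound for the integral in Definition 2. Passing from $\mathcal N$ to all $\Sigma$ loses at most a factor $1/(1-\delta)$. Thus
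$$\Psi_X(\beta')\le\frac1{1-\delta}\Big(\delta+\frac{c^2}{1-\delta^2}\Big).$$
Let $\delta\to0$. $\square$

## 4 Matching Upper Bound

Here we prove the sufficiency half of Theorem 1.

**Proposition 2.** Let $0<\beta<\beta'<1/2$ and $c>0$. If $\Psi_X(\beta)<c^2$ then there is an algorithm of type $(c,\beta')$.

The player runs Lazy Gradient Descent on a small set, and enlarges the set only when the data refute it. Against an i.i.d opponent each enlargement is unlikely enough to pay for the larger gaps it allows. Against an adversary, Cauchy–Schwarz combines the regrets of the stages into the integral of Definition 2.

Choose $c_0\in(0,c)$, a closed cover $E_1,E_2,\ldots$ and numbers $t_j\in(0,1)$ such that $J_\beta(E_j,t)\le c_0^2$ for $t\le t_j$. Choose integers $M\ge2$ and $k\ge4$ so large that
$$h=\frac{1-2\beta}{M}\le\beta'-\beta,\qquad c_1\Big(1+\frac4k\Big)<c,\qquad\text{where }c_1=\sqrt{c_0^2+hD^2}.$$
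Put $\Lambda=k^k$. We first describe one *epoch*, which begins after turn $T\ge2$ and ends with turn $\Lambda T$.

---

**Algorithm 1: One epoch**

1. Put $t=(\log T)^2/\sqrt T$. Compute $\hat a=\frac1T\sum_{n\le T}a_n$, $\hat\Sigma=\frac1T\sum_{n\le T}a_na_n^T$ and $\Sigma=\hat\Sigma+hI$.
2. Find the least $j$ such that $t\le t_j$ and $E_j$ is within distance $t/2$ of $\hat a/\|\hat a\|$. If $\hat a=0$ or there is no such $j$, run Lazy Gradient Descent on $X$ for the whole epoch.
3. Otherwise let $e$ be the lexicographically first nearest point of $E_j$ to $\hat a/\|\hat a\|$. Put $A=E_j\cap B(e,t)$ and $U=\{u\in X:\Delta_e(u)\le t\}$. Put $K_i=X(A,t^{2-2\beta-ih})$ for $1\le i<M$, and $K_M=X$.
4. Run stages $i=1,\ldots,M$ until the epoch ends. In stage $i$ run a fresh copy of Lazy Gradient Descent on $K_i$. A stage $i<M$ ends after its $n$-th turn if the sum $S$ of its cost vectors satisfies, for some $u\in X$,
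$$\min_{x\in K_i}S\cdot(x-u)>\mathbf 1_U(u)\,d_\Sigma(u,K_i)\sqrt{hn\log T}+\sqrt T.\tag{2}$$

---

The sets $K_i$ are nonempty because $J_\beta(E_j,t)$ is finite.

**Lemma 2.** For all cost sequences, the regret over the first $n$ turns of an epoch is at most
$$c_1\sqrt{n\log T}+M\big(\sqrt T+D+3D\sqrt n\big).$$

*Proof.* If step 2 finds no index, use (F1). Otherwise note that $\hat\Sigma$ has trace at most one and $d_\Sigma^2\le d_{\hat\Sigma}^2+hD^2$. For $u\in U$, monotonicity of the integrand gives
$$h\sum_{i<M}d_\Sigma(u,K_i)^2\le J_\beta(E_j,t)+hD^2\le c_1^2.\tag{3}$$

Fix $u\in X$, and suppose stage $i<M$ has lasted $n_i\ge1$ turns. Condition (2) failed one turn earlier, and one turn raises its left side by at most $D$. By (F1), the regret of this stage against $u$ is at most
$$\mathbf 1_U(u)\,d_\Sigma(u,K_i)\sqrt{hn_i\log T}+\sqrt T+D+3D\sqrt{n_i}.$$
Stage $M$ contributes at most $3D\sqrt{n_M}$. Sum over the stages, then use Cauchy–Schwarz and (3). $\square$

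**Lemma 3.** Let $Y_1,Y_2,\ldots\in\mathbb R^d$ be i.i.d with mean zero, covariance at most $I$, and $\|Y_n\|\le R$. Then
$$P\Big(\|Y_1+\cdots+Y_n\|>\sqrt{hn\log T}\text{ for some }n\in[T^{1/3},\Lambda T]\Big)\le T^{-h/2+o(1)},$$
where the $o(1)$ term depends only on $T,d,R,h,\Lambda$.

*Proof.* For a unit vector $w$, the maximal Bernstein inequality [8] says
$$P\Big(\max_{n\le n'}w\cdot(Y_1+\cdots+Y_n)\ge z\Big)\le\exp\Big(-\frac{z^2}{2n'+2Rz/3}\Big).$$
Fix $\rho\in(0,1)$. Choose finitely many unit vectors $w$ such that $\max_ww\cdot y\ge\rho\|y\|$ for all $y$. Cover the range of $n$ by $O(\log T)$ intervals $[\rho n',n']$ with $n'\ge T^{1/3}$. For each vector and interval take $z=\sqrt{\rho^3hn'\log T}$, which is $o(n')$. The union bound gives $T^{-\rho^3h/2+o(1)}$. Let $\rho\to1$. $\square$

**Lemma 4.** Against each fixed i.i.d opponent, the pseudo-regret of an epoch is at most $T^{\beta+h/2+o(1)}$ as $T\to\infty$.

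*Proof.* Let $a$ be the mean. We may assume $a\ne0$. Put $b=a/\|a\|$, and let $j^*$ be the least index with $b\in E_{j^*}$. By (F2) and Hoeffding's inequality, with probability $1-O(1/T)$ we have
$$\|\hat a-a\|\le\frac{\log T}{\sqrt T},\qquad\operatorname{Cov}(a_1)\preceq\mathbb E[a_1a_1^T]\preceq\Sigma.$$
The complementary event contributes $O(1)$ to the pseudo-regret. Condition on a history for which both bounds hold.

The finitely many closed sets $E_j$ with $j<j^*$ have positive distance from $b$. So for large $T$ step 2 selects $j^*$, and $\|e-b\|=O(t/\log T)$. In particular $b\in A$. Since $|\Delta_e-\Delta_b|\le D\|e-b\|$ on $X$, we obtain
$$\Delta_a\le t^{2-2\beta-ih}\ \text{ on }K_i\ \ (i<M),\qquad\Delta_a\ge\|a\|t/2\ \text{ on }X\setminus U.\tag{4}$$

Condition further on the history at the start of a stage $i<M$. The subsequent costs are i.i.d. Write their sum after $n$ turns as $S=na+Z_n$. Apply Lemma 3 to the centred costs multiplied by $\Sigma^{-1/2}$, with $R=2/\sqrt h$. Except with probability $T^{-h/2+o(1)}$,
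$$\|Z_n\|_{\Sigma^{-1}}\le\sqrt{hn\log T}\qquad\text{for all }n\in[T^{1/3},\Lambda T].$$

We claim that on this event (2) never holds, provided $T$ is large. For $n<T^{1/3}$ its left side is at most $Dn<\sqrt T$. For larger $n$, let $p$ be the nearest point of $K_i$ to $u$ in $\|\cdot\|_\Sigma$. The left side is at most
$$S\cdot(p-u)\le n\Delta_a(p)-n\Delta_a(u)+d_\Sigma(u,K_i)\sqrt{hn\log T}.$$
By (4) the first term is at most $\Lambda Tt^{1+h}=o(\sqrt T)$. This settles the case $u\in U$. For $u\notin U$ the other two terms sum to at most
$$O\big(\sqrt{n\log T}\big)-n\|a\|t/2\le O\big((\log T)/t\big)=o(\sqrt T).$$
This proves the claim.

It follows that stage $i$ is reached with probability at most $T^{-(i-1)h/2+o(1)}$. By (4), a stage $i<M$ contributes at most
$$\Lambda T\cdot t^{2-2\beta-ih}\cdot T^{-(i-1)h/2+o(1)}=T^{\beta+h/2+o(1)}.$$
Given the history at its start, stage $M$ has pseudo-regret at most $3D\sqrt{\Lambda T}$ by (F1). So it contributes at most $T^{1/2-(M-1)h/2+o(1)}=T^{\beta+h/2+o(1)}$. $\square$

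*Proof of Proposition 2.* A single sequence of epochs would lose a constant factor shortly after each restart. To avoid this we run $k$ staggered copies and play the average of their actions. Copy $l\in\{0,\ldots,k-1\}$ begins epochs after turns $k^l\Lambda,k^l\Lambda^2,\ldots$ and plays a fixed action before its first epoch. The regret and pseudo-regret of the averaged action are the averages of those of the copies.

By Lemma 4 and a geometric sum, each copy has pseudo-regret $O(N^{\beta'})$.

For the worst case take $N$ large, and let $T_l<N$ be the latest restart of copy $l$. Its completed epochs have lengths at most $T_l,T_l/\Lambda,T_l/\Lambda^2,\ldots$. By Lemma 2 its regret is at most
$$c_1\sqrt{N\log N}+2c_1\sqrt{T_l\log N}+O(\sqrt N).$$
The $T_l$ are distinct powers of $k\ge4$, so $\sum_l\sqrt{T_l}\le2\sqrt N$. Averaging gives
$$W_N\le c_1(1+4/k)\sqrt{N\log N}+O(\sqrt N),$$
which is below $c\sqrt{N\log N}$ for large $N$. $\square$

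*Proof of Theorem 1.* Take $c'>c$ and $\beta<\beta''<\beta'<1/2$. If $(c,\beta)$ is attainable, there is an algorithm of type $(c',\beta'')$. Proposition 1 gives $\Psi_X(\beta')\le c'^2$, and we let $c'\to c$. Conversely, if $\Psi_X(\beta'')\le c^2$ then Proposition 2 gives an algorithm of type $(c',\beta')$. $\square$

*Proof of Corollary 1.* Proposition 1 gives $\Psi_X(\beta')\le(1-2\beta)D^2$ for all $\beta'\in(\beta,1/2)$. So the first claim follows from Theorem 1.

For the second, fix $\beta'$, a cover showing that $\Psi_X(\beta')$ is finite, and $\delta>0$. The directions whose set of minimisers has diameter at least $\delta$ form a countable closed set. Cover it by singletons. We have $J_{\beta'}(\{a\},t)\to0$, because the sets $\{\Delta_a\le t\}$ shrink to the set of minimisers, and every $X(\{a\},\varepsilon)$ contains that set.

The remaining directions form a countable union of closed sets. Intersect these with the members of the fixed cover, noting that $J_{\beta'}(E,t)$ does not increase when $E$ shrinks. On each resulting set $E$, compactness shows that for small $t$ all the sets $\{\Delta_a\le t\}$ with $a\in E$ have diameter at most $\delta$. The integrand is then at most $\delta^2$ wherever it is finite, and the integral is finite for small $t$. Hence $\Psi_X(\beta')\le\delta^2$. Let $\delta\to0$ and apply Theorem 1.

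Finally, a strictly convex domain has unique minimisers, and a planar convex set has only countably many edges. $\square$

## 5 Domains with No Universal Algorithm

Here we prove Theorem 2. For comparison we first recall why growth of order two gives universality, following the ideas of [1, 17].

An $m$-strongly convex domain contains the ball of radius $m\|x-x^*\|^2/8$ about the midpoint of an action $x$ and the minimiser $x^*$. Hence $\Delta_a(x)\ge m\|a\|\|x-x^*\|^2/4$, which is growth of order two.

Now take any domain with growth of order two. The Lazy Gradient Descent action $x_{n+1}$ minimises $\sum_{i\le n}a_i\cdot x+\sqrt n\|x-x_1\|^2/D$. Comparing it with the nearest minimiser of $a\cdot x$ gives
$$n\Delta_a(x_{n+1})\le\big(\|Z_n\|+2\sqrt n\big)\sqrt{\Delta_a(x_{n+1})/\kappa_a}.$$
So $\mathbb E\Delta_a(x_{n+1})=O(1/n)$ and the pseudo-regret is $O(\log N)$.

Our domain is a cone cut off by the unit ball. For each difficult mean, the minimisers form a segment that starts at the apex. The apex is always known, but the far end of the segment is hard to learn. A player who fears only i.i.d opponents can wait at the apex, whereas an adversary can force the player to leave it.

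**Construction.** Put $\ell_m=2^{-m/s}$ if $s>0$, and $\ell_m=4^{-m^2}$ if $s=0$. Start from $[-\frac12,\frac12]$ as generation $0$. From each interval of generation $m$, keep the two closed end intervals of length $\ell_{m+1}$. Let $\mathcal K$ be the resulting Cantor set. Let $\nu$ be the probability measure giving mass $2^{-m}$ to each interval of generation $m$. Define
$$f(\theta)=\frac14\int|\theta-\tau|\,d\nu(\tau),\qquad G(y)=\min_{\theta\in\mathbb R}\big(f(\theta)-\theta y\big)\quad\text{for }|y|\le\tfrac14.$$

The function $f$ is convex and continuously differentiable. It satisfies $f(\theta)\ge|\theta|/4$, with equality for $|\theta|\ge\frac12$. So the minimum is attained in $[-\frac12,\frac12]$. It follows that $G$ is concave and $\frac12$-Lipschitz, with $0\le G\le\frac18$, $G(0)>0$ and $G(\pm\frac14)=0$. Put
$$Y=\{(y,z):|y|\le\tfrac14,\ |z|\le G(y)\},\qquad C=\{r(1,w):r\ge0,\ w\in Y\},\qquad X_s=C\cap B(0,1).$$
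Any two nonzero vectors of $C$ make an angle below $\pi/3$, so $X_s$ has diameter one. Also $\|x\|\le2x(1)$ on $C$, where $x(1)$ is the first coordinate.

Put $a(\theta)=(f(\theta),-\theta,1)$. For $(y,z)\in Y$,
$$a(\theta)\cdot(1,y,z)=\big[z+G(y)\big]+\big[f(\theta)-\theta y-G(y)\big].\tag{5}$$
Both brackets are nonnegative. Both vanish at $w_\theta=(f'(\theta),-G(f'(\theta)))$. So the minimum of $a(\theta)\cdot x$ over $X_s$ is zero, and it is attained along the ray through $(1,w_\theta)$.

For a general vector $a$ put $\mu=\|\Pi_C(-a)\|$. If $\mu=0$ then $a\cdot x\ge0$ on $C$, so the origin is a minimiser. If $\mu>0$ put $x^*=\Pi_C(-a)/\mu$. Then $-a\cdot x\le\mu\,x^*\cdot x$ on $C$, with equality at $x^*$. So $x^*$ is the minimiser, and on $X_s$
$$\Delta_a(x)\ge\mu(1-x^*\cdot x)\ge\mu\max\Big\{\tfrac12\|x-x^*\|^2,\ 1-\|x\|\Big\}.\tag{6}$$

**Lemma 5.** If $s>0$ then $X_s$ has growth of order $q=1+1/s$.

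*Proof.* Let $a\ne0$. If $\mu>0$ use (6). Otherwise the affine function $\varphi(w)=a\cdot(1,w)$ is nonnegative on $Y$. If its minimum is positive then $\Delta_a(x)\ge\frac12\|x\|\min_Y\varphi$, which suffices. So suppose the minimum is zero. We claim that $\varphi(w)\ge\kappa\|w-w^*\|^q$ on $Y$, for some zero $w^*$ and some $\kappa>0$.

If the third coordinate of $a$ vanishes, then $\varphi$ is a positive multiple of $\frac14\pm y$. Since $|z|\le G(y)\le\frac12(\frac14\pm y)$, the claim holds with $w^*=(\mp\frac14,0)$.

Otherwise, after scaling and reflecting in $z$, we have $a=(\alpha,-\theta,1)$. By (5) the minimum of $\varphi$ is $\alpha-f(\theta)$, so $a=a(\theta)$.

An interval $I$ with $\ell_{m+1}\le|I|<\ell_m$ meets at most two intervals of generation $m$. Hence $\nu(I)\le4|I|^s$ for every interval, and so $|f'(\theta+v)-f'(\theta)|\le2|v|^s$. Writing $p=f'(\theta)$, for every $v$ we get
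$$G(y)\le f(\theta+v)-(\theta+v)y\le f(\theta)-\theta y-v(y-p)+2|v|^{1+s}.$$
Take $v$ with the sign of $y-p$ and $|v|^s=|y-p|/4$. This shows that the second bracket in (5) is at least $\frac12 4^{-1/s}|y-p|^q$. The first bracket lies in $[0,1]$, and $\|w-w_\theta\|\le[z+G(y)]+2|y-p|$. The claim follows.

Finally, for $x=r(1,w)\in X_s$ we have $r\le1$, so
$$\Delta_a(x)=r\varphi(w)\ge\kappa\|x-r(1,w^*)\|^q.$$
The projection of $x$ onto the ray through $(1,w^*)$ is at least as close to $x$ as $r(1,w^*)$ is. That projection lies in $X_s$ and is a minimiser. $\square$

**Lemma 6.** If $0<\beta<(1-s)/2$ then $\Psi_{X_s}(\beta)\ge1-s-2\beta$.

*Proof.* On $[-\frac12,\frac12]$ we have $1\le\|a(\theta)\|\le2$, and the direction $e(\theta)=a(\theta)/\|a(\theta)\|$ is $2$-Lipschitz.

Let $(E_j)$ be a countable closed cover of the sphere. By the Baire category theorem, one of the closed sets $\{\theta\in\mathcal K:e(\theta)\in E_j\}$ has nonempty interior in $\mathcal K$. So it contains $\mathcal K\cap I$ for some interval $I$ of the construction. Let $\theta$ be the left endpoint of $I$.

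For large $m$ put $\theta'=\theta+\ell_m$ and $t=2\ell_m$. Then $[\theta,\theta']\subset I$ is an interval of generation $m$. Both $e(\theta)$ and $e(\theta')$ belong to $A=E_j\cap B(e(\theta),t)$. With $\bar\theta$ the midpoint,
$$a(\theta)+a(\theta')=2a(\bar\theta)+(\zeta_m,0,0),$$
where
$$\zeta_m=\frac12\int_{[\theta,\theta']}\min\{\tau-\theta,\theta'-\tau\}\,d\nu(\tau)=2^{-m-2}\ell_{m+1}=t^{1+s+o(1)}.$$
The second equality uses the symmetry of $\nu$ on each interval of generation $m+1$.

Since $a(\bar\theta)\cdot x\ge0$, every $x\in X_s(A,t^\gamma)$ satisfies $\zeta_mx(1)\le4t^\gamma$. Hence $\|x\|\le8t^\gamma/\zeta_m$, which tends to zero as $m\to\infty$ whenever $\gamma>1+s$.

Let $u$ be the unit vector along $(1,w_\theta)$, and let $\Sigma=uu^T$. Then $\Delta_{e(\theta)}(u)=0$. For each $\gamma>1+s$ we have $d_\Sigma(u,X_s(A,t^\gamma))\ge1-o(1)$. Fatou's lemma gives
$$\limsup_{t\to0}J_\beta(E_j,t)\ge(2-2\beta)-(1+s).\qquad\square$$

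On these domains a small change to Lazy Gradient Descent attains the whole frontier, including its logarithmic endpoint.

---

**Algorithm 2: Thresholded Lazy Gradient Descent, with parameter $c\ge0$**

Play $x_1=0$. For $n\ge1$ put $\lambda_n=\sqrt n\,(2+c\sqrt{\log n})$, and let $x_{n+1}$ minimise over $X_s$ the function
$$F_n(x)=\sum_{i\le n}a_i\cdot x+\lambda_n\|x\|+\frac{\sqrt n}{2}\|x\|^2.$$

---

*Proof of Theorem 2.* Part (a) is Lemma 5. Part (b) is trivial if $\beta\ge(1-s)/2$. Otherwise Proposition 1 and Lemma 6 give $1-s-2\beta'\le c^2$ for all $\beta'\in(\beta,(1-s)/2)$, and we let $\beta'\to\beta$. It remains to prove (c).

**Worst case.** The regulariser is nondecreasing in $n$, and $F_n$ is $\sqrt n$-strongly convex. Hence
$$\min F_{n+1}\ge\min F_n+\min_{x\in X_s}\Big(a_{n+1}\cdot x+\frac{\sqrt n}{2}\|x-x_{n+1}\|^2\Big)\ge\min F_n+a_{n+1}\cdot x_{n+1}-\frac1{2\sqrt n}.$$
Since $\min F_1=0$ and $x_1=0$, summing gives $\sum_{n\le N}a_n\cdot x_n\le\min F_N+\sqrt N$. Therefore
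$$R_N\le\lambda_N+\tfrac32\sqrt N\le c\sqrt{N\log N}+4\sqrt N.$$

Now fix an i.i.d opponent with mean $a\ne0$. Write $x=x_{n+1}$ and $\Delta=\Delta_a(x)$.

**The case $\mu>0$.** The inequality $F_n(x)\le F_n(x^*)$ and (6) give
$$n\Delta\le\|Z_n\|\|x-x^*\|+(\lambda_n+\sqrt n)(1-\|x\|)\le\|Z_n\|\sqrt{2\Delta/\mu}+(\lambda_n+\sqrt n)\Delta/\mu.$$
For large $n$ the last term is at most $n\Delta/2$. Then $\Delta\le8\|Z_n\|^2/(\mu n^2)$, so $\mathbb E\Delta\le8/(\mu n)$. The pseudo-regret is $O(\log N)$.

**The case $\mu=0$.** The inequality $F_n(x)\le F_n(0)$ gives
$$n\Delta\le(\|Z_n\|-\lambda_n)\|x\|.$$
So $\Delta=0$ unless $\|Z_n\|>\lambda_n$, and always $\Delta\le\|Z_n\|/n$.

If $s>0$ and $\|Z_n\|>\lambda_n$, compare $x$ instead with the nearest minimiser. The regulariser is $(\lambda_n+\sqrt n)$-Lipschitz on $X_s$, so Lemma 5 gives $n\Delta\le3\|Z_n\|(\Delta/\kappa_a)^{1/q}$. Note that $q/(q-1)=1+s$. Thus for every $s\in[0,1)$ there is a constant $C_a$ with
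$$\Delta\le C_a\,n^{-(1+s)/2}\,V^2\,\mathbf 1\{V>1+v\},\qquad\text{where }V=\frac{\|Z_n\|}{\sqrt n},\quad v=1+c\sqrt{\log n}.$$
Integrating the tail bound in (F2) gives
$$\mathbb E\big[V^2\mathbf 1\{V>1+v\}\big]\le\big((1+v)^2+4\big)e^{-v^2/2}\le\big((1+v)^2+4\big)e^{-(v-1)}\,n^{-c^2/2}=O(n^{-c^2/2}).$$
Hence $\mathbb E\Delta=O(n^{-(1+s+c^2)/2})$. Summing over $n$ completes the proof. $\square$

## 6 Conclusion

For cost vectors in the unit ball, the function $\Psi_X$ determines which coefficients of $\sqrt{N\log N}$ in worst-case regret are compatible with which exponents of i.i.d pseudo-regret. The factor $\sqrt{\log N}$ that Anderson and Leith removed for strongly convex domains cannot be removed in general. It is needed on three-dimensional domains whose order of growth is arbitrarily close to two.

The results have three limits. They concern pseudo-regret and do not describe the trade-off for expected regret. Theorem 1 resolves only the leading order, so $\Psi_X\equiv0$ does not by itself provide a universal algorithm. Finally, Algorithm 1 must be given a suitable cover of the sphere, and we make no claim about its running time.
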